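# Unlearning MAS Takes Exponential Storage: Worst-Case Limits of Certified Unlearning for Regularization-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a task is deleted from a regularization-based continual learner, retraining would evaluate all later importance weights at different checkpoints. Existing certified methods reuse the old weights and pay a regularizer-mismatch error. We show that for Memory Aware Synapses (MAS), removing this error takes exponential storage in the worst case. Our setting is linear regression with bounded data on a fixed ball of fixed dimension $d\ge4$, with isotropic penalty $\lambda\ge1$ and importance multiplier $\beta\ge1$. We construct streams of $O(m)$ tasks on which retrained MAS evaluates any prescribed Boolean function of the tasks deleted among the first $m$. The losses and the original trajectory do not depend on that function. Consequently, for $T$ tasks of unrestricted size and arbitrary requests, approximating retraining within distance $1/8$ takes $2^{\Theta(T\min\{1,\sqrt\beta/\lambda\})}$ bits as $T\to\infty$. Below this storage, certification with small $\delta$ and any data-independent publishing mechanism has worst-case unlearning loss bounded away from zero. In the same setting, $O(T^2)$ bits suffice for $\ell_2$, Hessian and EWC regularization. Adding a positive multiple of the identity to every MAS importance restores polynomial storage.

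## 1 Introduction

A continual learner discards each dataset after training on it, yet it may later be asked to behave as though some of those datasets had never arrived. Certified unlearning makes this demand precise by comparing the published model with a retrained one (Guo et al., 2020; Sekhari et al., 2021). In continual learning-unlearning (CLU), the past data are unavailable, so the achievable accuracy depends on what was stored.

Hu et al. (2026) gave certified CLU methods for $\ell_2$ regularization. Anonymous (2026) extended them to a family of regularization-based continual learning (Reg-CL) algorithms that includes EWC (Kirkpatrick et al., 2017) and MAS (Aljundi et al., 2018). The extension introduces a new error, *regularizer mismatch*, because retained tasks have their importances computed at checkpoints influenced by deleted tasks. Their second-order method stores a fixed number of vectors and matrices per task and uses an estimator of the retraining regularizer. Their analysis and experiments favor MAS when low unlearning loss is the priority. They leave open how much of the mismatch a better estimator could remove.

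Storage lower bounds are known for other unlearning problems. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) prove them for classes such as thresholds and halfspaces. The latter work obtains $d^{\Omega(k)}$ bits for realizability testing of halfspaces under $k$ deletions. Radić et al. (2026) bound memorization in terms of the information carried by the retraining targets. We use the same final step as these works: requests reveal a hidden string, so the memory must contain it. Their instances do not apply here, since a least-squares loss in fixed dimension is described by constantly many numbers.

The MAS importance is a sum of absolute values of linear forms. Work on subspace sketches shows that such sums, unlike sums of even powers, are costly to store at high precision (Li et al., 2020; Andoni et al., 2020; Li et al., 2023). We borrow from it the idea of hiding bits in the kinks of a convex function. At fixed dimension and fixed precision, however, those sketches have constant size. Our main step is to make MAS address exponentially many kinks and magnify one of them to constant size. Programming a learner through its training stream goes back at least to Chatziafratis et al. (2019), who did so for online gradient descent.

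All our results concern the fixed-dimensional regression setting of Section 2.

- In Section 3, we show that retrained MAS can evaluate an arbitrary Boolean function of the request. The function is invisible in the losses, the checkpoints, and the importances near the checkpoints.
- In Section 4, we deduce that constant accuracy costs a constant fraction of a bit for every possible request among the first $m$ tasks, once the stream has length $\Omega(m)$ and tasks may be large enough. This holds for forward-synchronous requests. We also lower-bound the unlearning loss of certified methods with less storage.
- In Section 5, we match the storage exponent up to an absolute constant, including its dependence on $\lambda$ and $\beta$. We give polynomial bounds for the other regularizers and for MAS with an isotropic floor.

## 2 Problem Formulation for CLU

### 2.1 Reg-CL on Linear Regression

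Fix $d\ge4$ and $\lambda,\beta\ge1$. Examples lie in $\mathcal Z=\{(x,y):\|x\|\le2,\ |y|\le1\}$, and $L(w,D)$ is the average of $\frac12(w^\top x-y)^2$ over a dataset $D$. The initial model is $w_0=(1,1,1,0,\dots,0)$, and $\mathcal W$ is the closed ball of radius $2$ around it. We study the task-additive update of Anonymous (2026, Eq. (11)):

$$
w_t=\arg\min_{w\in\mathcal W}\Big\{L(w,D_t)+\tfrac12\|w-w_{t-1}\|_{\mathbf F_t}^2\Big\},\qquad \mathbf F_{t+1}=\mathbf F_t+\beta\,\Phi(w_t,D_t),\qquad \mathbf F_1=\lambda I. \tag{Reg-CL}
$$

MAS averages the absolute gradient of the squared output. Absorbing a factor $2$ into $\beta$ gives

$$
\Phi(w,D)=\operatorname{diag}\Big(\frac1{|D|}\sum_{(x,y)\in D}|w^\top x|\,|x_j|\Big)_{j=1}^d. \tag{1}
$$

We compare it with the following *polynomial importances*:

- $0$ and $I$, for plain and accumulated $\ell_2$;
- the average of $xx^\top$, for Hessian regularization and EWC with the model Fisher;
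- the average of $(w^\top x-y)^2xx^\top$, for EWC with the empirical Fisher;
- the diagonal parts of these matrices.

On $\mathcal W$ we have $\|w\|\le4$, so the loss is convex, $18$-Lipschitz and $4$-smooth. Every importance above satisfies $0\preceq\Phi\preceq324I$ and is $324$-Lipschitz in $w$ in operator norm. Thus Assumptions 2.3, 2.4 (with the ball closed) and 4.2 of Anonymous (2026) hold. For MAS, the lower spectral bound in their Assumption 4.2 is necessarily $\mu_\Omega=0$, because (1) vanishes when all features are orthogonal to $w$.

For $S\subseteq[T]$, the retrained model $w_t^{-S}$ is obtained by skipping both updates in (Reg-CL) for the tasks in $S$.

### 2.2 Storage and Guarantees

At time $t$, a request $S_t\subseteq[t]$ may arrive. We write $S_{\le t}=\bigcup_{i\le t}S_i$.

**Definition 2.1 ($b$-bit algorithm).** *At time $t$, the algorithm receives its previous state, $D_t$, the request history, $t$ and $T$. It outputs $\hat w_t\in\mathbb R^d$ and a new state of $b$ bits. Computation within a step is unlimited, and all steps share a free random string.*

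A *request family* $\mathcal S$ is a collection of nonempty subsets of $[T]$. It permits the histories in which every $S_{\le t}$ belongs to $\mathcal S\cup\{\emptyset\}$.

**Definition 2.2 ($\gamma$-accuracy).** *An algorithm is $\gamma$-accurate for $\mathcal S$ if $\Pr(\|\hat w_t-w_t^{-S_{\le t}}\|\le\gamma)\ge2/3$ for every stream, permitted history and time.*

The published model is $f(\hat w_t)$. The mechanism $f$ uses fresh randomness. It may depend on $t$, $T$ and the request history, but it sees the data only through its argument. This includes Gaussian noise calibrated to a worst-case error bound.

**Definition 2.3 (Certification and unlearning loss; Hu et al., 2026).** *The algorithm is $(\varepsilon,\delta)$-certified for $\mathcal S$ if, for every stream, permitted history, time and measurable $\mathcal O$,*

$$
\Pr\big(f(\hat w_t)\in\mathcal O\big)\le e^\varepsilon\Pr\big(f(w_t^{-S_{\le t}})\in\mathcal O\big)+\delta,
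$$

*and the same holds with the two models exchanged. If $R$ is the average population loss of the retained tasks, the unlearning loss is*

$$\mathcal E_{\rm U}=\mathbb E\big[R(f(\hat w_T))-R(w_T^{-S_{\le T}})\big].$$

Unless a constant is called absolute, it may depend on $d,\lambda,\beta$. All proofs are in the Appendix.

## 3 Regularizer Mismatch under MAS

Let $\tau=\lceil\lambda/\sqrt\beta\rceil$ and

$$T_0(m)=C(\tau m+\lambda^2\beta),$$

where $C\ge4$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Let $m\ge1$ and $T\ge T_0(m)$, and let $\mathcal S$ consist of $N\ge1$ nonempty subsets of $[m]$. For every $\varphi:\mathcal S\to\{0,1\}$, extended by $\varphi(\emptyset)=0$, there is a stream $\mathbf D^\varphi$ of $T$ tasks with the following properties under MAS.*

1. *For each $S\in\mathcal S\cup\{\emptyset\}$, retraining stays in the interior of $\mathcal W$, and*
$$
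(w_T^{-S})_4\ge0.9\ \text{ if }\varphi(S)=0,\qquad (w_T^{-S})_4\le0.6\ \text{ if }\varphi(S)=1.
$$
2. *Task $m+1$ has $2N+6$ examples. Every other task is a single example that does not depend on $\varphi$.*
3. *All functions $L(\cdot,D_t)$ and the entire run without deletions are independent of $\varphi$. So is each $\Phi(\cdot,D_t)$ in a neighborhood of its checkpoint in that run.*

The construction has three parts.

**Lookup.** The first $m$ tasks write the request into one coordinate as a binary number. The importance of task $m+1$, evaluated at this number, equals a convex baseline plus a tiny multiple of $\varphi(S)$.

**Cancellation.** The baseline varies with $S$ by much more than the hidden bit does. We choose it so that one more training step turns it into an affine function of the model. A single linear prediction then cancels it exactly.

**Amplification.** Later tasks move the model along a path on which every prediction is zero, so MAS adds no importance. A perturbed importance makes the model lag behind this path. The lag produces nonzero predictions, whose absolute values increase the perturbation. The perturbation therefore doubles every $O(\tau)$ tasks until it is comparable to $\lambda$.

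The case $m=1$ already limits corrections based on local information, even if they store exact real numbers.

**Corollary 3.2.** *Let $T\ge T_0(1)$, and let the only request be $S_T=\{1\}$. Consider a deterministic unlearning rule for MAS that uses only the loss functions, the original checkpoints, and the values and derivatives of any order of the importances at those checkpoints. On some stream with at most eight examples per task, its approximation error is at least $0.15$.*

This covers natural forgetting. It also covers the Hessian-based and forgetting-enhanced methods of Anonymous (2026), run with exact Hessians and the regularizer estimator of their Section 5.3.

## 4 Storage Lower Bounds for CLU

Since $\varphi$ is arbitrary, the correct response to one request says nothing about the correct response to another.

**Theorem 4.1.** *Let $\mathcal S$ consist of $N$ nonempty subsets of $[m]$, and let $T\ge T_0(m)$. Every algorithm for MAS that is $1/8$-accurate for $\mathcal S$ uses $b\ge0.08N$ bits. This holds even if there is only one request, its time $t_1\in[m+2,T]$ is known in advance, it comes with the deleted data, and accuracy is required only at time $T$.*

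### 4.1 Request Order, Request Size and Task Size

Anonymous (2026) call a history *forward-synchronous* if each request concerns only tasks that arrived after the previous request. Their Lemma 5.1 then gives storage linear in the gap between requests. A single request is forward-synchronous. Taking $t_1=m+2$ and all nonempty subsets of $[m]$ shows that an accurate method needs $0.08(2^m-1)$ bits, which is exponential in that gap.

The bound also persists when tasks and requests are small.

**Corollary 4.2.** *Let $T\ge T_0(m)$. If tasks have at most $n\ge8$ examples and any set of at most $k$ tasks may be deleted, then $1/8$-accuracy for MAS requires*

$$
b\ge0.08\,\min\Big\{\lfloor n/2\rfloor-3,\ \sum_{j=1}^k\binom mj\Big\}. \tag{2}
$$

Thus $O(\log n)$ tasks with arbitrary requests already force $\Omega(n)$ bits. For fixed $k$ and unrestricted task size, the bound is $\Omega(T^k)$.

### 4.2 Consequences for the Unlearning Loss

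An inaccurate algorithm can still be certified by adding noise. The next result bounds the cost of doing so.

**Theorem 4.3.** *Take $\mathcal S$, $N$ and $T$ as in Theorem 4.1. Suppose an algorithm for MAS is $(\varepsilon,\delta)$-certified for $\mathcal S$ and uses $b<0.08N$ bits.*

1. *If $f$ adds centered isotropic Gaussian noise and $\delta\le1/12$, then some task distributions and some request in $\mathcal S$ give*
$$\mathcal E_{\rm U}\ge\frac1{180(\varepsilon+3)}.$$
2. *If $f$ is any data-independent mechanism, $\delta\le e^{-\varepsilon}/12$ and $T\ge10^6\lambda\beta e^{2\varepsilon}$, then some task distributions and some request in $\mathcal S$ give*
$$\mathcal E_{\rm U}\ge e^{-2\varepsilon}/3072.$$

The post-unlearning excess risk of Anonymous (2026) is $\mathcal E_{\rm U}$ plus a nonnegative term, so it obeys the same bounds. Neither bound decreases with $T$.

## 5 Storage Upper Bounds for CLU

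Besides the regularizers of Section 2, we consider *MAS with floor* $\nu>0$. Its update is $\mathbf F_{t+1}=\mathbf F_t+\beta\Phi(w_t,D_t)+\nu I$.

**Theorem 5.1.** *For $\gamma\in(0,1)$, there are deterministic $\gamma$-accurate algorithms with the following storage, regardless of task sizes.*

| | Regularizer | Requests | Bits |
|---|---|---|---|
| (a) | polynomial importances | arbitrary | $O\big(T(T+\log(1/\gamma))\big)$ |
| (b) | MAS | family $\mathcal S$ of size $N\ge1$ | $O\big(N(T+\log(1/\gamma))\big)$ |
| (c) | MAS | arbitrary | $\operatorname{poly}(T,1/\gamma)\,e^{306T\sqrt\beta/\lambda}$ |
| (d) | MAS with fixed floor $\nu$ | arbitrary | $\operatorname{poly}(T,1/\gamma)\,(1+\nu T)^{306\sqrt\beta/\nu}$ |

*For $\varepsilon,\delta\in(0,1)$, adding Gaussian noise of standard deviation $\sigma=\gamma\sqrt{2\ln(1.25/\delta)}/\varepsilon$ makes each algorithm $(\varepsilon,\delta)$-certified, with $\mathcal E_{\rm U}\le18\gamma+2\sigma^2$.*

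Algorithm (b) trains a separate model for every possible request. For the families in Theorem 4.1 and fixed $\gamma\le1/8$, this is optimal up to a factor $O(T)$. For arbitrary requests, the bounds determine the exponent.

**Corollary 5.2.** *Fix $\gamma\in(0,1/8]$. Let $b^\star(T)$ be the least storage of a $\gamma$-accurate algorithm for MAS with arbitrary requests and task sizes. There is an absolute constant $c>0$ such that*

$$
c\min\Big\{1,\frac{\sqrt\beta}\lambda\Big\}\le\liminf_{T\to\infty}\frac{\log_2b^\star(T)}T\le\limsup_{T\to\infty}\frac{\log_2b^\star(T)}T\le442\min\Big\{1,\frac{\sqrt\beta}\lambda\Big\}. \tag{3}
$$

### 5.1 Reg-CL Algorithm Choice under Limited Storage

Dependence on the checkpoint does not by itself make unlearning expensive. The empirical Fisher also depends on the checkpoint, but finitely many moments determine it everywhere. The MAS importance has no comparably small description.

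Equation (3) also separates two meanings of stronger regularization. For $\beta\le\lambda^2$, the exponent is of order $\sqrt\beta/\lambda$. Increasing the isotropic penalty lowers it, while increasing the MAS multiplier raises it. No fixed choice of $\lambda,\beta\ge1$ gives polynomial storage. By (d), an isotropic penalty that *accumulates* across tasks does.

## 6 Conclusion

For MAS on linear regression in fixed dimension $d\ge4$, no estimator with subexponential storage removes regularizer mismatch on all streams, even to constant accuracy. The error bounds of Anonymous (2026) therefore cannot be made uniformly small for MAS at anything close to their storage cost.

Our streams are adversarial, use exponentially small features, and assume that (Reg-CL) is solved exactly. They do not contradict the good empirical behavior reported for MAS. Dimensions two and three, the optimal degree in Theorem 5.1(d), and data-dependent noise calibration remain open.

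## A Proofs for the Regularizer-Mismatch Construction

All features are supported on the first four coordinates, so we write $w=(p,u,a,v)$ and $\mathbf F=\operatorname{diag}(P,U,A,B)$. We compute unconstrained minimizers and check in A.5 that they lie inside $\mathcal W$.

For a single-example task $(x,y)$, let $\rho=w_{\rm new}^\top x$. The first-order condition and (1) give

$$
\mathbf F(w_{\rm new}-w)=(y-\rho)x,\qquad y-\rho=\frac{y-w^\top x}{1+x^\top\mathbf F^{-1}x},\qquad \mathbf F_{\rm new}=\mathbf F+\beta|\rho|\operatorname{diag}(|x_j|). \tag{4}
$$

We use the parameters

$$
\Lambda=\lambda+1,\qquad s=\frac{4^{-m}}{24\lambda\beta},\qquad \zeta=\frac{s2^{-m}}{4\lambda},\qquad \kappa=\frac{s^2}{8\Lambda},\qquad h=\kappa^2\zeta^2.
$$

### A.1 Encoding the Request

Task $j\le m$ is $(se_2,2^{-j})$. Task $m+1$, constructed in A.2, will have loss

$$
L(w,D_{m+1})=\tfrac12H_{11}(p-1)^2+\tfrac12s^2u^2,\qquad H_{11}\ge0. \tag{5}
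$$

After these tasks, with $S$ deleted, the model is $(1,u_S,1,0)$. The number $u_S$ does not depend on $H_{11}$.

**Lemma A.1.** *The numbers $u_S$, $S\subseteq[m]$, lie in $[3/4,5/4]$ and are pairwise at least $2\zeta$ apart. The largest is $u_\emptyset$.*

*Proof.* Since $2s\le2^{-m}$, (4) shows inductively that a retained task $j\le m$ increases $u$ by an amount in $[0,s2^{-j}]$. Hence $u\in[1,1+s]$ and $U\in[\lambda,\lambda+2\beta ms^2]$ during these tasks.

The increment equals $s(2^{-j}-su_{\rm new})/U$. It differs from $s2^{-j}/\lambda$ by at most $2s^2+2\beta ms^32^{-j}$. Task $m+1$ multiplies $u$ by $U/(U+s^2)$, which changes it by at most $2s^2$. Using $\beta s\le1$ and $m\le2^m$,

$$
\Big|u_S-1-\frac s\lambda\sum_{j\in[m]\setminus S}2^{-j}\Big|\le6ms^2\le\zeta.
$$

The main terms for distinct sets differ by at least $s2^{-m}/\lambda=4\zeta$. All three claims follow. □

### A.2 Storing the Function in One Task

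Define

$$g(u)=\frac{\Lambda}{1-\kappa(1+u)}-\Lambda.$$

Since $\kappa<10^{-4}$, direct differentiation gives, on $[0,2]$,

$$
0\le g\le\frac{s^2}2,\qquad \Lambda\kappa\le g'\le\frac{s^2}4,\qquad g''\ge4\kappa^2,\qquad g-ug'=\frac{\Lambda\kappa\,(1-\kappa(1+u)^2)}{(1-\kappa(1+u))^2}\ge0. \tag{6}
$$

**Lemma A.2.** *There is a dataset $D_{m+1}\subset\mathcal Z$ of size $2N+6$ that satisfies (5) with $H_{11}=g(1/2)/\beta$, and for which*

$$
\beta\,\Phi_{11}\big((1,u_S,1,0),D_{m+1}\big)=g(u_S)+h\varphi(S)\qquad(S\in\mathcal S\cup\{\emptyset\}). \tag{7}
$$

*Near $(1,u_\emptyset,1,0)$, the function $\Phi(\cdot,D_{m+1})$ does not depend on $\varphi$.*

*Proof.* Let $\theta_1<\dots<\theta_N$ be the numbers $u_S$, $S\in\mathcal S$. Add the nodes $\theta_0=1/2$, $\theta_{N+1}=u_\emptyset-\zeta$ and $\theta_{N+2}=u_\emptyset$. By Lemma A.1, the nodes increase with gaps at least $\zeta$.

Let $G$ be the piecewise linear function with value $g(u_S)+h\varphi(S)$ at each $u_S$, $S\in\mathcal S$, and with the value of $g$ at the three added nodes. Let $r_i$ be its slope on $[\theta_i,\theta_{i+1}]$. Put $c_0=r_0$ and $c_i=r_i-r_{i-1}$ for $1\le i\le N+1$.

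By (6), consecutive secant slopes of $g$ increase by at least $4\kappa^2\zeta$. The bits change each slope by at most $h/\zeta=\kappa^2\zeta$. Hence $c_i\ge0$ for $i\ge1$, and $c_0\ge\Lambda\kappa-\kappa^2\zeta\ge0$. On $[\theta_0,\theta_{N+2}]$,

$$
G(u)=c_*+\sum_{i=0}^{N+1}c_i\max\{\theta_i,u\},\qquad c_*=g(u_\emptyset)-r_{N+1}u_\emptyset.
$$

The last slope $r_{N+1}=\sum_ic_i$ is a secant slope of $g$ and is at most $g'(u_\emptyset)$. Thus $r_{N+1}$ and $c_*$ are independent of $\varphi$, and (6) gives $c_*\ge0$ and $\sum_ic_i/\theta_i\le s^2/2$.

Let $n=2N+6$. The dataset has the features

$$
\sqrt{\frac{nc_i}{2\beta\theta_i}}\,(\theta_ie_1\pm e_2)\quad(0\le i\le N+1),\qquad \sqrt{\frac{nc_*}\beta}\,e_1,\qquad \sqrt{n\Big(s^2-\sum_i\frac{c_i}{\beta\theta_i}\Big)}\,e_2,
$$

each labelled by its first coordinate. Its second-moment matrix $H$ is diagonal, with $H_{22}=s^2$ and

$$\beta H_{11}=c_*+\sum_ic_i\theta_i=G(\theta_0)=g(1/2).$$

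This proves (5). Since $n\le2^{m+2}$, every example satisfies $y^2\le\|x\|^2\le n\operatorname{tr}H\le2ns^2\le1$.

The identity $|\theta+u|+|\theta-u|=2\max\{\theta,u\}$ for $\theta,u>0$ gives (7). On the open set $\{p>0,\ u>\theta_{N+1}p\}$, it gives $\beta\Phi_{11}=c_*p+r_{N+1}u$ and $\Phi_{22}=s^2u$. This proves the last claim. □

### A.3 Cancelling the Baseline

After task $m+1$, we have $P=\lambda+g(u_S)+h\varphi(S)$. Task $m+2$ is $(e_1,0)$. It moves $p$ to $1-1/(P+1)\in[1/2,1]$. Since $1/(\Lambda+g(u))=(1-\kappa(1+u))/\Lambda$,

$$
\psi:=p-\frac\kappa\Lambda u_S-\frac{\lambda+\kappa}\Lambda=\frac1{\Lambda+g(u_S)}-\frac1{\Lambda+g(u_S)+h\varphi(S)}.
$$

Thus $\psi=0$ if $\varphi(S)=0$, and $h/(9\lambda^2)\le\psi\le h$ otherwise.

Set

$$
n_c=1680\big\lceil\log_2(45\lambda^3/h)\big\rceil,\qquad n_a=4\tau n_c,\qquad J=\max\{n_a,\lceil128\lambda\rceil\}.
$$

The next $J$ tasks are $(e_3,1)$. They leave the model fixed and raise $A$ to

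$$A^*=\lambda+\beta J\ge\max\{n_a,128\lambda\}.$$

The following task has label $0$ and feature $x=(1,-\kappa/\Lambda,-(\lambda+\kappa)/\Lambda,1)$, so $\|x\|\le2$. Before this step, $w^\top x=\psi$. By (4), the prediction $\rho_0$ after it lies in $[\psi/5,\psi]$. Therefore

$$
\rho_0=0\ \text{ if }\varphi(S)=0,\qquad \frac h{45\lambda^2}\le\rho_0\le h\ \text{ if }\varphi(S)=1. \tag{8}
$$

This step changes $p$ and $u$ by at most $h$, and they never change again. We restart the time index here. By (4), the remaining state satisfies

$$
|a_0-1|\le\rho_0/A^*,\qquad |v_0|\le\rho_0,\qquad 0\le A_1-A^*\le\beta\rho_0,\qquad B_1=\lambda+\beta\rho_0. \tag{9}
$$

### A.4 Amplification

Let $V=1/(70\sqrt\beta)$ and $\bar y=\lambda V/(2\tau)\le1/140$. Note that $\rho_0\le h\le V$. The labels $y_1,\dots,y_{n_a}$ form $n_c$ cycles. Each cycle has $2\tau$ labels $\bar y$ followed by $2\tau$ labels $-\bar y$. Put

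$$v_i^*=\frac1\lambda\sum_{j\le i}y_j\in[0,V].$$

Let $a_0^*=1$, and choose $a_i^*\in[1/2,3/2]$ to solve

$$
a_i^*+\frac{v_i^*y_i}{A^*a_i^*}=a_{i-1}^*.
$$

Any such root is within $2V\bar y/A^*$ of $a_{i-1}^*$. Inductively $|a_{i-1}^*-1|\le2V\bar y$, so the intermediate value theorem supplies the next root.

Set $q_i=v_i^*/a_i^*\in[0,2V]$. Task $i$ of this phase is $(e_4-q_ie_3,\ y_i)$. With $\rho_i=v_i-q_ia_i$, (4) becomes

$$
\begin{aligned}
B_i(v_i-v_{i-1})&=y_i-\rho_i,& B_{i+1}&=B_i+\beta|\rho_i|,\\
A_i(a_i-a_{i-1})&=-q_i(y_i-\rho_i),\qquad& A_{i+1}&=A_i+\beta q_i|\rho_i|.
\end{aligned}\tag{10}
$$

If $\rho_0=0$, then $(a_i^*,v_i^*)$ solves (10) with every $\rho_i=0$. Each step has a unique solution, so in this case the phase ends with $v=0$ and $B=\lambda$.

**Lemma A.3.** *For either value of $\varphi(S)$, we have $|a_i-1|\le3V$ and $|v_i|\le7V$ for $0\le i\le n_a$.*

*Proof.* The case $i=0$ follows from (9). Assume the bounds before step $i$. The second identity in (4) gives $|y_j-\rho_j|\le\bar y+7V+3V\le1$ for $j\le i$. Hence $|a_i-1|\le V+2Vi/A^*\le3V$.

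Next, $(B_j+1)v_j=B_jv_{j-1}+y_j+q_ja_j$. Unrolling gives

$$
v_i=\pi_0v_0+\sum_{j=1}^i\omega_j(y_j+q_ja_j),\qquad \pi_j=\prod_{l=j+1}^i\frac{B_l}{B_l+1},\qquad \omega_j=\frac{\pi_j}{B_j+1}=\pi_j-\pi_{j-1}.
$$

The weights $\omega_j$ are nonnegative and sum to at most $1$, so $|\sum_j\omega_jq_ja_j|\le3V$.

The sequence $\lambda\omega_j$ is the product of the nondecreasing sequence $\pi_j$ and the nonincreasing sequence $\lambda/(B_j+1)$. Both lie in $[0,1]$, so the product has total variation at most $2$. Since $y_j=\lambda(v_j^*-v_{j-1}^*)$ and $v_0^*=0$, summation by parts gives $|\sum_j\omega_jy_j|\le3V$. Together with $|v_0|\le V$, this proves $|v_i|\le7V$. □

**Lemma A.4.** *If $\varphi(S)=1$, the phase ends with $B\ge2\lambda$.*

*Proof.* Let $z_i=B_{i+1}-\lambda=\beta\sum_{j=0}^i|\rho_j|$. This sequence is nondecreasing, and $0\le A_{i+1}-A^*\le z_i$.

We first control the third coordinate. By (10), the deviation $\alpha_i=a_i-a_i^*$ satisfies

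$$
\alpha_i-\alpha_{i-1}=\frac{q_i\rho_i}{A_i}+q_iy_i\Big(\frac1{A^*}-\frac1{A_i}\Big).
$$

Summing, and using (9) and $i\le A^*$, gives

$$
|\alpha_i|\le\frac{z_i}{\beta A^*}+\frac{iz_i}{(A^*)^2}\le\frac{2z_i}{A^*}. \tag{11}
$$

Consider a cycle that starts after step $i_0$, with $z:=z_{i_0}\le\lambda$. Let $\Sigma=\sum_{i=i_0+1}^{i_0+2\tau}|\rho_i|$. We claim that

$$\beta\Sigma\ge z/1680. \tag{12}$$

We may assume $\beta\Sigma\le z$, so that $z_i\le2z$ during the first half of the cycle. Put $\Delta_i=v_i-v_i^*=\rho_i+q_i\alpha_i$. During that half, (11) gives

$$
|\Delta_i|\le|\rho_i|+8Vz/A^*. \tag{13}
$$

Also $y_i=\bar y$ and $B_i\ge\lambda+z$, so

$$
\Delta_{i-1}-\Delta_i=\bar y\Big(\frac1\lambda-\frac1{B_i}\Big)+\frac{\rho_i}{B_i}\ge\frac{\bar yz}{2\lambda^2}-\frac{|\rho_i|}\lambda.
$$

Adding $\tau$ consecutive inequalities yields

$$\Delta_i-\Delta_{i+\tau}\ge\frac{Vz}{4\lambda}-\frac\Sigma\lambda\qquad(i_0<i\le i_0+\tau).$$

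Sum over these $\tau$ disjoint pairs and apply (13):

$$
\Sigma+\frac{16\tau Vz}{A^*}\ge\frac{\tau Vz}{4\lambda}-\frac{\tau\Sigma}\lambda.
$$

Since $\tau\le2\lambda$ and $A^*\ge128\lambda$, we get $3\Sigma\ge\tau Vz/(8\lambda)$. Since $\beta\tau V/\lambda\ge1/70$, this proves (12).

Each cycle that starts with $z\le\lambda$ therefore multiplies $z$ by at least $1+1/1680$, and $1680$ such cycles at least double it. By (8), $z_0\ge h/(45\lambda^2)$. The choice of $n_c$ forces $z_{n_a}\ge\lambda$. □

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $n_r=\lceil20\lambda\beta\rceil$ and $\xi=\lambda/n_r\le1/(20\beta)$. Append $n_r$ tasks $(\xi e_4,1)$. Each gives $v_{\rm new}=(Bv+\xi)/(B+\xi^2)$, so

$$\min\{v,0\}\le v_{\rm new}\le\max\{v,0\}+\xi/B.$$

If $\varphi(S)=1$, these tasks start with $|v|\le0.1$ and $B\ge2\lambda$, by Lemmas A.3 and A.4. Hence $v\in[-0.1,0.6]$ throughout.

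If $\varphi(S)=0$, they start with $v=0$ and $B=\lambda$. Then $v\in[0,1]$ and $B\le\lambda+\beta n_r\xi^2=\lambda(1+\beta\xi)$ throughout. Each increment equals $\xi(1-\xi v_{\rm new})/B$, so the final value is at least

$$\frac{1-\xi}{1+\beta\xi}\ge\frac{0.95}{1.05}>0.9.$$

At all times, $|p-1|\le0.6$, $|u-1|\le0.3$, $|a-1|\le0.5$ and $|v|\le1$. Every unconstrained minimizer above thus lies in the interior of $\mathcal W$ and equals the iterate of (Reg-CL).

The stream has $m+3+J+n_a+n_r$ tasks. With absolute implied constants, $\log(45\lambda^3/h)=O(m+\log(\lambda\beta))$, so the length is $O(\tau m+\lambda^2\beta)$. Pad it to length $T$ with tasks $(0,0)$, which change nothing. This proves part 1.

Only task $m+1$ was defined using $\varphi$, which proves part 2. By Lemma A.2, its loss and its importance near the original checkpoint are independent of $\varphi$. The run without deletions is then independent of $\varphi$ by induction on $t$, which proves part 3. □

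*Proof of Corollary 3.2.* Take $m=1$ and $\mathcal S=\{\{1\}\}$. By part 3, the rule has the same input on the two streams. By part 1, the two retrained models are at least $0.3$ apart. □

## B Proofs of the Lower Bounds

Fix $t_1\in[m+2,T]$. On $\mathbf D^\varphi$ with the single request $S$ at time $t_1$, decode a model as $1$ if its fourth coordinate is below $0.75$, and as $0$ otherwise. The following is the standard random-access argument.

**Lemma B.1.** *Suppose that, for every $\varphi$ and $S\in\mathcal S$, decoding $\hat w_T$ returns $\varphi(S)$ with probability at least $2/3$. Then $b\ge0.08N$. The same holds with $f(\hat w_T)$ in place of $\hat w_T$.*

*Proof.* Draw $\varphi$ uniformly. Let $M$ be the state after time $m+1$ and $\Xi$ the shared random string. No request has arrived by then, so $M$ does not depend on $S$. All tasks other than $m+1$, including the deleted ones, are independent of $\varphi$. Hence $(M,\Xi)$ suffices to simulate the rest of the run for any $S$.

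Let $H_2$ be the binary entropy. Independence of the bits and Fano's inequality give

$$
b\ge I(\varphi;M\mid\Xi)\ge\sum_{S\in\mathcal S}I(\varphi(S);M\mid\Xi)\ge N\big(1-H_2(1/3)\big)\ge0.08N.\qquad\square
$$

*Proof of Theorem 4.1 and Corollary 4.2.* The retrained model is at least $0.15>1/8$ from the decoding threshold, so Lemma B.1 applies. For the corollary, let $N$ be the minimum in (2), and choose $N$ nonempty subsets of $[m]$ of size at most $k$. Then $2N+6\le n$. □

For general publishing mechanisms, we need to reach the same retrained model on a simple stream.

**Lemma B.2.** *Let $w=w_T^{-S}$ be any final model in Theorem 3.1. Some sequence of at most $68\lambda\beta$ single-example tasks takes MAS from $w_0$ exactly to $w$. Each of these tasks has loss at most $2$ at $w$.*

*Proof.* We move the four coordinates one at a time. Coordinate $j$ must change by some $\Delta\in[-1,1]$, and its values stay in $[-2,2]$. Let $\xi=1/(8\beta)$, and use $n_s=\lceil16\lambda\beta\rceil$ equal steps with feature $\xi e_j$.

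By (4), the label

$$y=\xi w_{{\rm new},j}+\frac{\mathbf F_{jj}\Delta}{n_s\xi}$$

produces the desired step. Throughout, $\mathbf F_{jj}\le\lambda+2\beta n_s\xi^2$. Hence $|y|\le2\xi+\lambda/(n_s\xi)+2\beta\xi\le1$. The path is never farther from $w_0$ than $w$ is, so it stays in $\mathcal W$. Finally, $|\xi w_j-y|\le2$. □

*Proof of Theorem 4.3, part 1.* By Lemma B.1, there are $\varphi$ and $S$ for which $\hat w_T$ lies in the wrongly decoded halfspace $\mathcal O$ with probability greater than $1/3$. Let $\sigma^2$ be the noise variance at time $T$ for this request.

By symmetry of the noise, $\Pr(f(\hat w_T)\in\mathcal O)\ge1/6$. The retrained model is at distance at least $0.15$ from $\mathcal O$. Certification therefore forces $\sigma>0$ and

$$
\frac16\le e^\varepsilon\exp\Big(-\frac{0.15^2}{2\sigma^2}\Big)+\frac1{12}.
$$

Thus $\sigma^2\ge1/(90(\varepsilon+3))$.

Now let every task distribution be the point mass at $(e_1,1)$, and issue the same request. The mechanism uses the same $\sigma$. Retraining stays at $w_0$ and has risk zero, while the published model has expected risk at least $\sigma^2/2$. □

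*Proof of part 2.* Suppose $\mathcal E_{\rm U}<e^{-2\varepsilon}/3072$ for all task distributions and requests in $\mathcal S$. Fix $\varphi$ and $S$, and let $w$ be the corresponding retrained model on $\mathbf D^\varphi$.

Build a second stream of point-mass tasks. It begins with $m$ tasks $(0,0)$, continues with the $K\le68\lambda\beta$ tasks of Lemma B.2, and ends with copies of $(e_4,w_4)$. Since $T\ge4m$ and $T\ge4K$, there are at least $T/2$ such copies. With $S$ deleted, its retrained model is also $w$.

Let $\tilde w$ be the model published on the second stream. Losses are nonnegative, and between $T/2$ and $T$ tasks are retained. Therefore

$$
\mathcal E_{\rm U}\ge\tfrac14\mathbb E(\tilde w_4-w_4)^2-4K/T.
$$

The assumption on $T$ gives $4K/T\le e^{-2\varepsilon}/3072$. For $\mathcal O=\{w':|w'_4-w_4|>1/8\}$, Markov's inequality gives $\Pr(\tilde w\in\mathcal O)\le e^{-2\varepsilon}/6$.

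Both streams are certified against the same distribution, that of $f(w)$. Applying Definition 2.3 once on each stream shows that, on $\mathbf D^\varphi$,

$$
\Pr\big(f(\hat w_T)\in\mathcal O\big)\le e^{2\varepsilon}\Pr(\tilde w\in\mathcal O)+(e^\varepsilon+1)\delta\le\tfrac13.
$$

This holds for all $\varphi$ and $S$. Lemma B.1 then gives $b\ge0.08N$, a contradiction. □

## C Proofs of the Upper Bounds

### C.1 Stability of Approximate Runs

Allow a floor $\nu\ge0$. Fix a retained sequence of at most $T$ tasks, numbered consecutively, with exact run $(w_t,\mathbf F_t)$.

An *$\eta$-approximate run* starts from $\hat w_0=w_0$ and $\hat{\mathbf F}_1=\lambda I$. At each step it does the following.

1. It computes the minimizer $\bar w_t$ of $\hat L_t(w)+\frac12\|w-\hat w_{t-1}\|^2_{\hat{\mathbf F}_t}$ over $\mathcal W$. Here $\hat L_t$ is convex and differentiable, with gradient within $\eta$ of $\nabla L(\cdot,D_t)$ on $\mathcal W$.
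2. It picks $\hat w_t\in\mathcal W$ with $\|\hat w_t-\bar w_t\|\le\eta$.
3. It sets $\hat{\mathbf F}_{t+1}=\hat{\mathbf F}_t+\beta\hat\Phi_t+\nu I$, where $0\preceq\hat\Phi_t\preceq324I$ and $\|\hat\Phi_t-\Phi(\hat w_t,D_t)\|\le\eta$.

Put $\lambda_t=\lambda+\nu(t-1)$ and $Q=1+(324\beta+\nu)T$. Both $\mathbf F_t$ and $\hat{\mathbf F}_t$ lie between $\lambda_tI$ and $Q\lambda I$.

**Lemma C.1.** *Every $\eta$-approximate run satisfies $\|\hat w_t-w_t\|\le\eta\,\Pi_T$, where*

$$
\Pi_T=2T\,Q^{(d+1)/2}\exp\Big(153\sqrt\beta\sum_{t=1}^T\frac1{\lambda_t}\Big).
$$

*Proof.* We measure the error in the changing metric, as is usual for variable-metric iterations (Combettes & Vũ, 2012). Let $\Delta_t=\hat w_t-w_t$, $\bar\Delta_t=\bar w_t-w_t$ and $u_t=\|\hat{\mathbf F}_t-\mathbf F_t\|$.

Testing the optimality condition of $w_t$ at $w_{t-1}$ gives $\|w_t-w_{t-1}\|\le18/\lambda_t$. Now test the optimality conditions of $w_t$ and $\bar w_t$ at each other and add them. By monotonicity of $\nabla\hat L_t$,

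$$
\|\bar\Delta_t\|^2_{\hat{\mathbf F}_t}\le\Delta_{t-1}^\top\hat{\mathbf F}_t\bar\Delta_t+\Big(\eta+\frac{18u_t}{\lambda_t}\Big)\|\bar\Delta_t\|. \tag{14}
$$

The Lipschitz bound on $\Phi$ gives

$$u_{t+1}\le u_t+324\beta\|\Delta_t\|+\beta\eta. \tag{15}$$

Let $\chi_1=1$ and $\chi_t=(\det\hat{\mathbf F}_t/\det\hat{\mathbf F}_{t-1})^{1/2}$. All eigenvalues of $\hat{\mathbf F}_{t-1}^{-1}\hat{\mathbf F}_t$ are at least $1$. Hence $\chi_t\ge1$ and $\hat{\mathbf F}_t\preceq\chi_t^2\hat{\mathbf F}_{t-1}$. Moreover $\prod_t\chi_t\le Q^{d/2}$. Define

$$
E_t=\frac{\|\Delta_t\|_{\hat{\mathbf F}_t}}{\sqrt{\lambda_t}}\ge\|\Delta_t\|,\qquad Z_t=\frac{u_t}{\lambda_t\sqrt{18\beta}},\qquad \omega_t=\frac{18\sqrt{18\beta}}{\lambda_t},\qquad \eta'=2\sqrt Q\,\eta,
$$

with $E_0=0$. Then (14), step 2 and (15) give

$$
E_t\le\chi_tE_{t-1}+\omega_tZ_t+\eta',\qquad Z_{t+1}\le Z_t+\omega_t(E_t+\eta').
$$

Therefore $M_t=\max\{E_t,Z_{t+1}\}$ satisfies $M_0=0$ and

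$$M_t\le\chi_t(1+\omega_t)^2(M_{t-1}+\eta').$$

Iterating and using $36\sqrt{18}<153$ proves the lemma. □

### C.2 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Take $\eta=\gamma/\Pi_T$, so that $\log(1/\eta)=O(T+\log(1/\gamma))$. By Lemma C.1, it suffices to produce an $\eta$-approximate run on the retained tasks.

**(a)** We store sums of per-example statistics, following Cao & Yang (2015). The gradient and each polynomial importance are polynomials in $w$. Their coefficients are affine functions of the empirical moments of $(x,y)$ of degree at most four.

For each task, store these $O(1)$ moments rounded to multiples of $\eta/C_d$, where $C_d$ is a sufficiently large constant. To produce an output, choose for each retained task any dataset in $\mathcal Z$ with the same rounded moments, and run (Reg-CL) on these datasets. Their gradients and importances are within $\eta$ of the true ones on $\mathcal W$. The storage is $O(T\log(1/\eta))$.

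**(b)** For each $S\in\mathcal S\cup\{\emptyset\}$, maintain a run that skips the tasks in $S$. After each step, round the model to a fixed $\eta$-net of $\mathcal W$. Evaluate the importance there and round its entries down to multiples of $\eta$. Each run takes $O(\log(T/\eta))$ bits. At time $t$, output the run indexed by $S_{\le t}$.

**(c), (d)** Each gradient coordinate and each diagonal entry of (1) is an average of functions that are uniformly bounded and Lipschitz on $\mathcal W\times\mathcal Z$. Apply Hoeffding's inequality and a union bound over an $\eta/C_d$-net of $\mathcal W$. This shows that some sample of $O(\eta^{-2}\log(1/\eta))$ examples approximates the gradient and the importance within $\eta/2$ throughout $\mathcal W$.

Store such a sample for each task, rounded to an $\eta/C_d$-net of $\mathcal Z$, and rerun on the retained samples. This takes $O(T\eta^{-2}\log^2(1/\eta))$ bits. For $\nu=0$, we have $\sum_t1/\lambda_t=T/\lambda$, which gives (c). For $\nu>0$, we have $\sum_t1/\lambda_t\le1+\nu^{-1}\ln(1+\nu T)$, which gives (d).

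**Certification.** For $\varepsilon,\delta\in(0,1)$, two Gaussians with covariance $\sigma^2I$ and means at distance at most $\gamma$ satisfy the inequalities of Definition 2.3 when $\sigma\ge\gamma\sqrt{2\ln(1.25/\delta)}/\varepsilon$ (Dwork & Roth, 2014, Theorem A.1). The risk is $18$-Lipschitz on $\mathcal W$, and it is quadratic with a Hessian of trace at most $4$. The approximation thus adds at most $18\gamma$ to the risk, and the noise adds at most $2\sigma^2$ in expectation. □

*Proof of Corollary 5.2.* For the lower bound, apply Theorem 4.1 with $m=\lfloor(T/C-\lambda^2\beta)/\tau\rfloor$ and $N=2^m-1$, and use $1/\tau\ge\frac12\min\{1,\sqrt\beta/\lambda\}$. For the upper bound, Theorem 5.1(b) with all subsets gives exponent at most $1$. Part (c) gives exponent at most $306\log_2(e)\sqrt\beta/\lambda\le442\sqrt\beta/\lambda$. □
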